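\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{Price of Anarchy in Preemptive Priority Queues\\ with Renewal Arrivals and Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strategic customers buy one of $n$ preemptive-resume priority levels in an unobservable $GI|G|1$ queue with load below one and finite service variance. We prove that the mean waiting time at any evolutionarily stable equilibrium is at most $2n/(n+1)$ times the social optimum. The constant is tight for every interarrival distribution. The same bound holds for all equilibria if interarrival times are new worse than used, as they are for Poisson arrivals, or if service times are new worse than used in expectation. Without these conditions, it holds for all equilibria up to an additive term of $n-1$ mean service times, which is also tight. The known bound of $4/3$ is the case of two classes and Poisson arrivals.
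\end{abstract}
\end{frontmatter}

\section{Introduction}

Computing clusters and cloud platforms often offer several priority levels and let a job at a higher level interrupt one at a lower level. Their traffic need not be Poisson. When customers choose their own levels, it is natural to ask how much longer they wait than they would if a planner chose for them.

Priority purchasing is studied in \cite{GH}, \cite[pp.~83--85]{HH} and \cite{HW}, among other works. The closest earlier result is due to Chamberlain and Starobinski \cite{CS}. For the preemptive-resume $M|G|1$ queue with two classes, they classify the equilibria and prove a tight bound of $4/3$ on the price of anarchy. Their sequel \cite{CS2} treats revenue in the same model. Haviv \cite{Haviv} computes waiting times in the $M|G|1$ queue when preemptive priorities are drawn by lottery. These three analyses rest on explicit formulas for Poisson arrivals. We show that the bound of \cite{CS} is one case of an inequality for renewal arrivals, where such formulas are not available.

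Our model is a $GI|G|1$ queue with $n\ge2$ classes under the preemptive-resume (PR) discipline. Class $1$ has the highest priority, and each class is served first-come first-served (FCFS). The provider posts fees $C_1\ge\dots\ge C_n=0$. A customer picks a class without seeing the queue or their own service time, and minimizes the fee plus the expected waiting time. As in \cite{CS}, waiting time is time in the system minus service time.

The interarrival and service times form independent i.i.d.\ sequences, with generic terms $A\ge0$ and $S>0$. Throughout, $E[A]=1/\lambda<\infty$, $E[S]=1/\mu$, $E[S^2]=K/\mu^2<\infty$ and $\rho=\lambda/\mu<1$. A departure precedes a simultaneous arrival. We assume $P(S>A)>0$, since otherwise nobody waits. The residual service time $R$ has density $\mu P(S>t)$ on $t>0$ and mean $K/(2\mu)$. We call $A$ \emph{new worse than used} (NWU) if
\[
P(A\ge s+t)\ge P(A\ge s)P(A\ge t)\qquad\text{for all }s,t\ge0,
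\]
and we call $S$ \emph{new worse than used in expectation} (NWUE) if $R$ is stochastically at least as large as $S$. Both families contain the exponential and hyperexponential laws, and every other law with decreasing failure rate.

The main result is Theorem~\ref{thm:main}. In every such queue, the mean wait at an evolutionarily stable equilibrium is within a factor $2n/(n+1)<2$ of the optimum. If $A$ is NWU or $S$ is NWUE, the same is true of all equilibria. Taking $n=2$ and $A$ exponential recovers the bound of \cite{CS}. In the remaining cases, an equilibrium exceeds the bound by at most $(n-1)/\mu$. Theorem~\ref{thm:tight} shows that neither constant can be lowered, and Example~\ref{ex} shows that the factor fails for some stationary arrivals that are not renewal. For Poisson arrivals, we also extend the uniqueness threshold and the exact price of anarchy of \cite{CS} to all $n$.

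\section{Equilibrium Analysis}

A \emph{state} is a probability vector $\phi=(\phi_1,\dots,\phi_n)$ according to which customers independently choose their classes. Class $i$ is \emph{used} if $\phi_i>0$, and $\phi$ is \emph{pure} if only one class is used. Let $W_i(\phi)$ be the expected wait of a customer who arrives in steady state and joins class $i$, used or not. The state is an \emph{equilibrium} if every used class minimizes $C_i+W_i(\phi)$.

We express $W_i$ through a family of random walks. Put $x_0=0$ and $x_i=\phi_1+\dots+\phi_i$. Give each customer an independent uniform mark $U\in(0,1)$, and place the customer in class $i$ when $x_{i-1}<U\le x_i$. For $x\in[0,1]$ let
\[
\xi_x=S\one\{U\le x\}-A,\qquad
Z^x_k=\sum_{j=1}^k\bigl(S_j\one\{U_j\le x\}-A_j\bigr),
\]
where $A_j$ is the interarrival time that follows customer $j$.

Let $V_x$ be the stationary workload that an arrival would find if only customers with marks at most $x$ brought work. We use the following standard facts \cite[Chapters III and X]{Asmussen}:
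\begin{equation}\label{eq:lindley}
V_x\overset{d}{=}\max_{k\ge0}Z^x_k,\qquad
V_x\overset{d}{=}(V_x+\xi_x)^+,\qquad
w(x)\triangleq E[V_x]<\infty .
\end{equation}
Here and below, generic variables such as $V_y,\xi_x,S,A,R$ that appear in the same expression are independent. Note that $V_0=0$, and that $w(1)$ is the mean wait under FCFS. For real $v$ define
\begin{gather*}
\tau_x(v)=\min\{k\ge0: v+Z^x_k\le0\},\qquad m_x(v)=E[\tau_x(v)],\\
h_x(v)=\frac1\mu E[m_x(v-A)].
\end{gather*}

\begin{lemma}\label{lem:m}
The function $m_x(v)$ has the following properties.
\begin{enumerate}
\item It is nondecreasing in $x$ and $v$, vanishes for $v\le0$, and satisfies $m_x(v)=1+E[m_x(v+\xi_x)]$ for $v>0$.
\item $m_x(u+v)\le m_x(u)+m_x(v)$ for all real $u,v$.
\item If $\delta_L\triangleq E[\min(A,L)]-1/\mu>0$, which holds for large $L$, then
\[
\lambda v^+\le m_x(v)\le (v^++L)/\delta_L .
\]
\end{enumerate}
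\end{lemma}

\begin{proof}
Monotonicity holds path by path, and the equation in part 1 follows by conditioning on the first step. In part 2, monotonicity lets us assume $u,v>0$. At time $\tau_x(u)$ the walk started from $u+v$ is at or below $v$, so the strong Markov property gives the claim.

For part 3, let $v>0$. Replacing the steps by $S_j-\min(A_j,L)$ gives a passage time $\tau'\ge\tau_x(v)$, and the new walk stays above $-L$ up to time $\tau'$. Wald's identity gives $\delta_LE[\min(\tau',k)]\le v+L$ for all $k$, which proves the upper bound. Applied to the original walk, it gives $v\le(1/\lambda-x/\mu)m_x(v)\le m_x(v)/\lambda$.
\end{proof}

\begin{lemma}\label{lem:wait}
Let $g(x,y)\triangleq E[h_x(V_y+S)]$. The functions $w$ and $g$ are finite, continuous and nondecreasing in each argument, and
\begin{equation}\label{eq:Wi}
W_i(\phi)=w(x_i)+x_{i-1}\,g(x_{i-1},x_i).
\end{equation}
\end{lemma}

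\begin{proof}
Write $x=x_{i-1}$ and $y=x_i$, and let customer $0$ join class $i$. This customer waits for the work $V_y$ found in classes $1,\dots,i$, and for the customers with marks at most $x$ who arrive before the customer leaves. The number of arrivals of all marks in that interval is $N=\tau_x(V_y+S_0-A_0)$, and $E[N]=\mu g(x,y)$. The event $\{N\ge k\}$ is independent of $(S_k,U_k)$. Hence the later arrivals add an expected wait of $(x/\mu)E[N]$, which gives \eqref{eq:Wi}.

Finiteness and monotonicity follow from \eqref{eq:lindley} and Lemma~\ref{lem:m}. For continuity, realize all the $V_y$ as maxima of an independent copy of the walks $Z^y$. Since $Z^y_k\le Z^1_k\to-\infty$ and $N\le\tau_1(V_1+S_0-A_0)$, the variables $V_y$ and $N$ depend on $(x,y)$ only through comparisons with finitely many marks. They are therefore almost surely constant near any given $(x,y)$. Dominated convergence completes the proof.
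\end{proof}

For Poisson arrivals, a busy period started by work $v\ge0$ at load $\rho x$ has mean length $v/(1-\rho x)$. With the Pollaczek--Khinchine formula, this gives
\begin{equation}\label{eq:poisson}
h_x(v)=\frac{\rho v}{1-\rho x},\qquad w(x)=\frac{K\rho x}{2\mu(1-\rho x)} .
\end{equation}

Following \cite{MS}, $\phi$ is an \emph{evolutionarily stable strategy} (ESS) if, for each $\sigma\ne\phi$ and all small $\eta>0$, playing $\phi$ costs strictly less than playing $\sigma$ in the state $(1-\eta)\phi+\eta\sigma$. We need only a weaker property.

\begin{definition}\label{def:stable}
An equilibrium $\phi$ is \emph{weakly stable} if, for each pair of used classes $i<j$, there is some $\varepsilon\in(0,\phi_j]$ such that the state $\psi$ obtained by moving mass $\varepsilon$ from $j$ to $i$ satisfies $C_i+W_i(\psi)\ge C_j+W_j(\psi)$.
\end{definition}

Pure equilibria are weakly stable vacuously. Every ESS is weakly stable, as one sees by letting $\sigma$ be $\phi$ with all the mass of $j$ moved to $i$.

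\begin{theorem}\label{thm:eq}
The equilibria of the $n$-class $GI|G|1$-PR queue satisfy the following.
\begin{enumerate}
\item Every fee vector has an equilibrium. If $n=2$, it has a weakly stable one.
\item Every state is an equilibrium for some fee vector.
\item With Poisson arrivals, every fee vector has a unique equilibrium if and only if $K>2$ and $\rho<(K-2)/(2K-2)$.
\end{enumerate}
\end{theorem}

The threshold in part 3 is the one found for two classes in \cite{CS}. For $n\ge3$, we do not claim that every fee vector has a weakly stable equilibrium.

\begin{proof}
The costs are continuous, so Kakutani's theorem applied to the best responses gives an equilibrium. Let $n=2$. If $(1,0)$ is an equilibrium, it is weakly stable. If it is not, any mixed equilibrium satisfies Definition~\ref{def:stable} with $\varepsilon=\phi_2$. For part 2, take $C_i=W_n(\phi)-W_i(\phi)$, which is nonincreasing in $i$ by Lemma~\ref{lem:wait}.

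For part 3, put $u_i=1/(1-\rho x_i)$, $a=(K-2)/K$ and $c_i=2\mu C_i/K$. The stated condition is equivalent to $u_n-a<1$. By \eqref{eq:Wi} and \eqref{eq:poisson},
\[
\frac{2\mu}{K}\Bigl(C_i+W_i+\frac1\mu\Bigr)=c_i+u_{i-1}(u_i-a).
\]
At an equilibrium, let $c$ be the least of these numbers. It is attained whenever $u_i>u_{i-1}$. Therefore
\[
u_0=1,\qquad u_i=\max(u_{i-1},b_i),\qquad\text{where } b_i=a+\frac{c-c_i}{u_{i-1}},
\]
so $c$ determines the equilibrium.

Assume $u_n-a<1$, and suppose that a second equilibrium, denoted by primes, has $d=c'-c>0$. Put $d_i=u_i'-u_i$. Direct substitution gives
\begin{align*}
u'_{i-1}(b_i'-b_i)&=d-d_{i-1}(b_i-a),\\
u_{i-1}(b_i'-b_i)&=d-d_{i-1}(b'_i-a).
\end{align*}
We show by induction, starting from $d_0=0$, that $0\le d_i\le d$ and $b_i'>b_i$. Since $b_i-a\le u_n-a<1$, the first identity gives $b_i'>b_i$, and hence $d_i\ge0$. If $u_i'=u_{i-1}'$, then $d_i\le d_{i-1}\le d$. Otherwise $b_i'=u_i'>a$, and the second identity gives $d_i\le b_i'-b_i\le d$. Now let $j$ be the last class used in the first equilibrium. Then $u_n=b_j<b_j'\le u_n'$, which contradicts $u_n=u_n'=1/(1-\rho)$.

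Conversely, assume $u_n-a\ge1$. Make classes $1,\dots,n-2$ prohibitively expensive and set $c_{n-1}=u_n-1$. The pure state on class $n$ is an equilibrium because $c_{n-1}\ge u_n-1$. The pure state on class $n-1$ is one because $c_{n-1}\le(u_n-1)(u_n-a)$.
\end{proof}

\section{Social Welfare Analysis}

Fees are transfers, so the social cost and its optimal value are
\[
W(\phi)=\sum_{i=1}^n\phi_iW_i(\phi),\qquad \OPT=\min_\phi W(\phi).
\]
Every pure state costs $w(1)$. To compare other states with it, we replace $S$ by $R$ in the definition of $g$ and set
\[
e(x,y)\triangleq E[h_x(V_y+R)].
\]
This function is also finite and nondecreasing in each argument. The next lemma identifies it as the slope of $w$. The proof compares two Markov chains through Poisson's equation, a classical technique \cite{Schweitzer}. For $M|G|1$ waiting times, that equation is solved in \cite{Glynn}.

\begin{lemma}\label{lem:slope}
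For all $x,y\in[0,1]$,
\begin{equation}\label{eq:slope}
w(y)-w(x)=(y-x)\,e(x,y).
\end{equation}
In particular, $w(1)=e(1,0)=E[h_1(R)]$ and $w(x)=x\,e(x,0)\le x\,w(1)$. Moreover, with $g_i=g(x_{i-1},x_i)$ and $e_i=e(x_{i-1},x_i)$,
\begin{equation}\label{eq:decomp}
W(\phi)=w(1)+\sum_{i=1}^n\phi_i\,x_{i-1}\,(g_i-e_i).
\end{equation}
\end{lemma}

\begin{proof}
Conditioning on the mark gives
\begin{equation}\label{eq:mark}
E[f(v+\xi_y)]-E[f(v+\xi_x)]=(y-x)\,E[f(v+S-A)-f(v-A)]
\end{equation}
whenever the expectations are finite. Fix $x$ and let $M(v)=\int_{-\infty}^vm_x(t)\,dt$. This function vanishes for $v\le0$ and grows at most quadratically, so $\kappa=E[M(\xi_x)]$ is finite. Integrating the equation in Lemma~\ref{lem:m}(1) over $(0,v)$ gives
\[
E[M(v+\xi_x)]-M(v)=\kappa-v\qquad(v\ge0).
\]
Also,
\begin{align*}
E[M(v+S-A)-M(v-A)]&=\int_0^\infty P(S>t)\,E[m_x(v+t-A)]\,dt\\
&=E[h_x(v+R)].
\end{align*}
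Thus \eqref{eq:mark} with $f=M$ yields
\begin{equation}\label{eq:drift}
E[M(v+\xi_y)]-M(v)=\kappa-v+(y-x)E[h_x(v+R)]\qquad(v\ge0).
\end{equation}

We integrate this against the law of $V_y$, taking care because $E[M(V_y)]$ may be infinite. Let $Y=M(V_y)$ and $Y'=M(V_y+\xi_y)$. They have the same law by \eqref{eq:lindley}. If $S$ and $A$ are the variables that make up $\xi_y$, then $|Y'-Y|\le(S+A)\,m_x(V_y+S)$, which is integrable by Lemma~\ref{lem:m}(3). The difference $\min(Y',t)-\min(Y,t)$ has mean zero and is dominated by $|Y'-Y|$. Letting $t\to\infty$ shows that $E[Y'-Y]=0$. So \eqref{eq:drift} gives $w(y)=\kappa+(y-x)e(x,y)$. The case $y=x$ shows that $\kappa=w(x)$, which proves \eqref{eq:slope}. Setting $y=0$ gives the stated special cases.

Finally, \eqref{eq:slope} gives $\phi_iw(x_i)+\phi_ix_{i-1}e_i=x_iw(x_i)-x_{i-1}w(x_{i-1})$. These terms sum to $w(1)$, and \eqref{eq:decomp} follows from \eqref{eq:Wi}.
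\end{proof}

The weights in \eqref{eq:decomp} satisfy
\begin{equation}\label{eq:theta}
\sum_{i=1}^n\phi_ix_{i-1}=\frac12\Bigl(1-\sum_{i=1}^n\phi_i^2\Bigr)\le\theta\triangleq\frac{n-1}{2n}.
\end{equation}
It remains to control $g-e$. We do so first in general, then at weakly stable equilibria, and then for NWU arrivals.

\begin{lemma}\label{lem:general}
Every state $\phi$ satisfies
\[
\frac{1+\sum_i\phi_i^2}{2}\,w(1)\le W(\phi)\le w(1)+\frac{n-1}{\mu}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lindley} and monotonicity,
\begin{equation}\label{eq:stat}
E[m_x(V_y)]=E[m_x(V_y+\xi_y)]\le E[m_x(V_y+S-A)]=\mu\,g(x,y).
\end{equation}
Lemma~\ref{lem:m}(2) gives $m_x(V_y+R-A)\le m_x(V_y)+m_x(R-A)$. Taking expectations,
\[
e(x,y)\le g(x,y)+e(x,0)\le g(x,y)+w(1).
\]
The lower bound now follows from \eqref{eq:decomp} and \eqref{eq:theta}.

For the upper bound, let $x\le y$ and note that $\mu e(x,y)\ge E[m_x(V_y-A)]$. We apply \eqref{eq:mark} with $f=m_x$, then the equality in \eqref{eq:stat}, and then Lemma~\ref{lem:m}(1):
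\begin{align*}
\mu(y-x)\bigl(g(x,y)-e(x,y)\bigr)
&\le (y-x)E[m_x(V_y+S-A)-m_x(V_y-A)]\\
&=E[m_x(V_y)-m_x(V_y+\xi_x)]\le1 .
\end{align*}
So each summand in \eqref{eq:decomp} is at most $1/\mu$, and the first one is zero.
\end{proof}

\begin{lemma}\label{lem:stable}
Every weakly stable equilibrium $\phi$ satisfies $W(\phi)\le w(1)$.
\end{lemma}

\begin{proof}
Let $i$ be the first used class, so that $x_{i-1}=0$. By \eqref{eq:decomp}, it suffices to prove $g_j\le e_j$ for each used class $j>i$. Take $\varepsilon$ and $\psi$ from Definition~\ref{def:stable}. The move adds $\varepsilon$ to $x_i,\dots,x_{j-1}$ and leaves $x_j$ unchanged. By \eqref{eq:Wi}, \eqref{eq:slope} and the monotonicity of $g$,
\begin{align*}
W_i(\psi)-W_i(\phi)&=w(x_i+\varepsilon)-w(x_i)=\varepsilon\,e(x_i,x_i+\varepsilon),\\
W_j(\psi)-W_j(\phi)&=(x_{j-1}+\varepsilon)\,g(x_{j-1}+\varepsilon,x_j)-x_{j-1}g_j\ge\varepsilon g_j .
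\end{align*}
The two classes cost the same at $\phi$, and class $i$ costs at least as much as class $j$ at $\psi$. Hence $g_j\le e(x_i,x_i+\varepsilon)$. Since $x_i\le x_{j-1}$ and $x_i+\varepsilon\le x_j$, the right side is at most $e_j$.
\end{proof}

The next proof borrows two known ideas. One is to control an idle period through an aging property of the interarrival law, as Marshall does in \cite{Marshall}. The other is the identity $|R-S|\overset{d}{=}R$, which describes the invariant law of a reflected random walk \cite[Section VI.11]{Feller}.

\begin{lemma}\label{lem:nwu}
If $A$ is NWU, there are $\alpha,\beta\ge0$ with $\alpha+\beta=w(1)$ such that
\[
-\alpha\le g(x,y)-e(x,y)\le\beta\qquad\text{for all }x,y\in[0,1].
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:hsub}
h_x(u+t)\le h_x(u)+h_x(t)\qquad(u,t\ge0).
\end{equation}
As $h_x(0)=0$, we may assume $u>0$. Set $B_0=u$ and $B_k=u-A_0+Z^x_{k-1}+S_k\one\{U_k\le x\}$ for $k\ge1$. Then $N=\tau_x(u-A_0)$ is the first $k\ge0$ with $A_k\ge B_k$. Let $I=A_N-B_N$ and $G(s)=P(A\ge s)$. The pair $(\one\{N\ge k\},B_k)$ is independent of $A_k$, and $B_k>0$ on $\{N\ge k\}$. So for $s\ge0$,
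\begin{align*}
P(N=k,\ I\ge s)&=E[\one\{N\ge k\}G(B_k+s)]\\
&\ge G(s)\,E[\one\{N\ge k\}G(B_k)]=G(s)P(N=k).
\end{align*}
Summing over $k$ shows that $I$ is stochastically at least as large as $A$. The walk started from $u+t-A_0$ is positive before time $N$ and equals $t-I$ at time $N$. By the strong Markov property,
\[
\mu h_x(u+t)=E[N]+E[m_x(t-I)]\le\mu h_x(u)+E[m_x(t-A)],
\]
which is \eqref{eq:hsub}.

Since $h_x$ is nondecreasing and $h_x\le h_1$, inequality \eqref{eq:hsub} gives
\[
-h_1\bigl((R-S)^+\bigr)\le h_x(V_y+S)-h_x(V_y+R)\le h_1\bigl((S-R)^+\bigr).
\]
We may therefore take $\alpha=E[h_1((R-S)^+)]$ and $\beta=E[h_1((S-R)^+)]$. Their sum is $E[h_1(|R-S|)]$. If $S'$ is an independent copy of $S$, the density of $|R-S|$ at $t>0$ is
\[
\mu P(S'>S+t)+\mu P(t<S<S'+t).
\]
Exchanging $S$ and $S'$ in the first term shows that this equals $\mu P(S>t)$ for all but countably many $t$. Thus $\alpha+\beta=E[h_1(R)]$, which is $w(1)$ by Lemma~\ref{lem:slope}.
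\end{proof}

\subsection{Price of Anarchy}

We measure inefficiency as in \cite{CS}. Note that $\OPT>0$, by Lemma~\ref{lem:general} and the bound $w(1)\ge E[(S-A)^+]>0$.

\begin{definition}
For a given queue and fee vector, the \emph{price of anarchy} ($PoA$) is the largest value of $W(\phi)/\OPT$ over all equilibria $\phi$.
\end{definition}

\begin{theorem}\label{thm:main}
Consider an $n$-class $GI|G|1$-PR queue with $\rho<1$, $E[S^2]<\infty$ and arbitrary fees.
\begin{enumerate}
\item Every weakly stable equilibrium $\phi$, and so every ESS and every pure equilibrium, satisfies
\[
W(\phi)\le\frac{2n}{n+1}\,\OPT .
\]
\item If $A$ is NWU or $S$ is NWUE, every state satisfies this inequality. In particular, $PoA\le 2n/(n+1)$.
\item With no further condition on $A$ or $S$, every state $\phi$ satisfies
\[
W(\phi)\le\frac{2n}{n+1}\,\OPT+\frac{n-1}{\mu}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
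Since $\sum_i\phi_i^2\ge1/n$, the lower bound in Lemma~\ref{lem:general} gives
\begin{equation}\label{eq:fcfs}
w(1)\le\frac{2n}{n+1}\,\OPT .
\end{equation}
Part 1 now follows from Lemma~\ref{lem:stable}, and part 3 from the upper bound in Lemma~\ref{lem:general}.

If $S$ is NWUE, then $g\le e$ because $h_x$ is nondecreasing. So \eqref{eq:decomp} gives $W(\phi)\le w(1)$ for all $\phi$, and \eqref{eq:fcfs} applies again. If $A$ is NWU, then \eqref{eq:decomp}, \eqref{eq:theta} and Lemma~\ref{lem:nwu} place the cost of every state between $w(1)-\theta\alpha$ and $w(1)+\theta\beta$. Hence
\begin{align*}
\OPT\ge w(1)-\theta\alpha&=(1-\theta)w(1)+\theta\beta\\
&\ge(1-\theta)\bigl(w(1)+\theta\beta\bigr)\ge(1-\theta)W(\phi).
\end{align*}
As $1-\theta=(n+1)/(2n)$, part 2 follows.
\end{proof}

We next show that the factor and the additive term are both best possible.

\begin{theorem}\label{thm:tight}
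Fix $n\ge2$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item For every interarrival law with finite positive mean, there are a hyperexponential service law and fees such that the equilibrium $\phi$ is unique, is an ESS, and satisfies
\[
W(\phi)>\Bigl(\frac{2n}{n+1}-\varepsilon\Bigr)\OPT+\frac{n-1}{\mu}.
\]
\item There are a queue with $S\equiv1$, fees, and an equilibrium $\phi$ such that $\OPT<\varepsilon$ and $W(\phi)>n-1-\varepsilon$.
\end{enumerate}
\end{theorem}

By part 2, the $PoA$ is unbounded over all $GI|G|1$ queues, even for two classes. A purely multiplicative bound must therefore restrict the equilibria or the distributions, as Theorem~\ref{thm:main} does.

\begin{proof}
For part 1, let the fees of classes $1,\dots,n-1$ exceed $w(1)+g(1,1)$, which bounds every $W_i$. Class $n$ is then strictly dominant. So the pure state on class $n$ is the only equilibrium, it is an ESS, and its cost is $w(1)$.

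Let $\psi$ be the uniform state. Take $\mu$ large enough that $\mu\delta_1=\mu E[\min(A,1)]-1>0$, which also ensures $\rho<1$. By \eqref{eq:Wi}, the bound $w(x)\le xw(1)$, and Lemma~\ref{lem:m}(3) with $L=1$,
\[
\OPT\le W(\psi)\le\frac{n+1}{2n}w(1)+g(1,1)
\le\frac{n+1}{2n}w(1)+\frac{w(1)+1/\mu+1}{\mu\delta_1}.
\]
Keep $\mu$ fixed and let $K\to\infty$ through hyperexponential laws. Lemmas~\ref{lem:slope} and~\ref{lem:m}(3) give
\[
w(1)=E[h_1(R)]\ge\rho\Bigl(\frac{K}{2\mu}-\frac1\lambda\Bigr)\to\infty .
\]
Hence $\limsup_{K\to\infty}\OPT/w(1)\le(n+1)/(2n)+1/(\mu\delta_1)$, while $(n-1)/\mu=o(w(1))$. Since $\mu\delta_1\to\infty$ as $\mu\to\infty$, choosing first $\mu$ and then $K$ large proves part 1.

For part 2, let $S\equiv1$. Let $A=1-\eta$ with probability $p$ and $A=1+\eta$ otherwise, where $0<p<1/2$ and $0<\eta<1$. Then $\rho<1$. A step of $Z^x$ whose mark is at most $x$ equals $\eta$ with probability $p$ and $-\eta$ otherwise. In particular, $Z^1/\eta$ is a simple random walk, and $w(1)=\eta p/(1-2p)$.

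Let $k\ge1$ be an integer. If $j<k$ and the first $j$ marks are at most $x$, then $\tau_x(k\eta)>j$. Therefore $m_x(k\eta)\ge(1-x^k)/(1-x)$ for $x<1$. Let $\pi_k(y,p)$ be the probability that $Z^y$ reaches $k\eta$ before any mark exceeds $y$. It does not depend on $\eta$. By \eqref{eq:stat},
\begin{equation}\label{eq:glow}
g(x,y)\ge E[m_x(V_y)]\ge\pi_k(y,p)\,\frac{1-x^k}{1-x}.
\end{equation}
The corresponding probability over a fixed number of steps is a polynomial in $(y,p)$ and is at most $\pi_k(y,p)$. Its value at $(1,1/2)$ tends to $1$ as the number of steps grows, because the symmetric walk is recurrent. Thus $\pi_k(y,p)\to1$ as $(y,p)\to(1,1/2)$.

Fix a small $\gamma>0$ and put $x_1=1-\gamma$. For $i=2,\dots,n$ in turn, choose $k_i$ with $x_{i-1}^{k_i}\le\gamma$. Then choose $x_i$ so that $1-x_i\le\gamma(1-x_{i-1})$, and so that $\pi_{k_i}(x_i,p)\ge1-\gamma$ for all $p$ close enough to $1/2$. We can do this with $x_i<1$ for $i<n$ and $x_n=1$. Now fix a $p<1/2$ that works for every $i$. The resulting state has $\phi_i\ge(1-\gamma)(1-x_{i-1})$ for $i\ge2$, so \eqref{eq:Wi} and \eqref{eq:glow} give
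\[
W(\phi)\ge\sum_{i=2}^n\phi_ix_{i-1}g_i\ge(n-1)(1-\gamma)^4 .
\]
This holds for every $\eta$, whereas $\OPT\le w(1)\to0$ as $\eta\to0$. By Theorem~\ref{thm:eq}(2), $\phi$ is an equilibrium for suitable fees.
\end{proof}

For Poisson arrivals, \eqref{eq:decomp} can be optimized exactly. The case $n=2$ of the next statement is in \cite{CS}.

\begin{corollary}
With Poisson arrivals and fixed $n$, $K$ and $\rho$, the largest $PoA$ over all fee vectors is $\max(H,1/H)$, where
\[
H=1+\frac{(2-K)(1-\rho)}{K\rho^2}\Bigl(n\bigl(1-(1-\rho)^{1/n}\bigr)-\rho\Bigr).
\]
The pure states are optimal if $K\le2$. The state with $x_i=(1-(1-\rho)^{i/n})/\rho$ is optimal if $K\ge2$.
\end{corollary}

\begin{proof}
Let $r_i=(1-\rho x_i)/(1-\rho x_{i-1})$, so that $\prod_ir_i=1-\rho$. By \eqref{eq:poisson} and \eqref{eq:decomp},
\[
W(\phi)=w(1)+\frac{2-K}{2\mu}\,\Gamma,\qquad
\Gamma=\sum_i\frac{\phi_i\rho x_{i-1}}{1-\rho x_{i-1}}=\frac1\rho\sum_i(1-r_i)-1 .
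\]
The first expression for $\Gamma$ is nonnegative and vanishes at pure states. By the inequality of arithmetic and geometric means, the second is largest when every $r_i$ equals $(1-\rho)^{1/n}$. The extreme values of $W$ are thus $w(1)$ and $Hw(1)$. By Theorem~\ref{thm:eq}(2), each is attained at an equilibrium for some fees.
\end{proof}

Finally, Theorem~\ref{thm:main}(1) does not extend to all stationary ergodic arrival processes.

\begin{example}\label{ex}
Let $n=2$ and let $\eta>0$ be small. Arrivals repeat with period $100$, and a uniform shift makes them stationary and ergodic. Each period has four bursts, starting at times $b(1+10\eta)$ for $b=0,1,2,3$. A burst consists of nine arrivals spaced $\eta$ apart. Service times are independently long (equal to $1$) with probability $p$, and equal to $\eta^2$ otherwise. The queue empties in each period. We compare the total wait in a period under FCFS and in the state $(1/2,1/2)$, omitting terms that vanish as $\eta\to0$.

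A single long job is cleared before the next burst. Under FCFS it delays each later member of its own burst by $1$. In the split state it does so with probability $3/4$. There are $4\binom92=144$ such pairs.

The effects of two long jobs in different bursts add. Two long jobs at positions $i<j$ of the same burst cause, beyond the sum of their separate effects, exactly the following unit delays. First, each member of the next burst, if there is one, is delayed under FCFS. This gives $3\cdot\binom92\cdot9=972$ terms. In the split state such a customer is delayed if it is in class $2$ or if all three customers are in class $1$, which has probability $5/8$. Second, in the split state, a customer at position $l$ with $i\le l<j$ is delayed by $j$ if $l$ is in class $2$ and $j$ is in class $1$. This contributes $4\cdot\frac14\sum_{i<j}(j-i)=120$.

Up to an error $O(p^3)$ that is uniform in $\eta$, the expected totals are therefore
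\[
144p+972p^2\qquad\text{and}\qquad
108p+727.5p^2=\tfrac34\bigl(144p+972p^2\bigr)-\tfrac32p^2 .
\]
Their ratio exceeds $4/3$ when first $p$ and then $\eta$ are taken small. A large fee makes class $2$ strictly dominant, so FCFS is the outcome of an ESS.
\end{example}

\section{Comparison to the Non-Preemptive (NP) Queue}

Without preemption, service times may be drawn at the moments when services begin, because they are independent of the classes. The number of customers in the system then has the same law as under FCFS. By Little's law, the mean wait is $W_{NP}=w(1)$ in every state. So the $PoA$ is $1$, as noted for Poisson arrivals in \cite{CS}. Lemmas~\ref{lem:general} and~\ref{lem:stable} give the following comparison.

\begin{corollary}
Every weakly stable equilibrium $\phi$ of the $n$-class $GI|G|1$-PR queue satisfies
\[
\frac{n+1}{2n}\,W_{NP}\le W(\phi)\le W_{NP}.
\]
The left inequality holds for every state.
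\end{corollary}

Thus preemption never raises the mean wait at a weakly stable equilibrium, whatever the fees. This extends an observation made in \cite{CS} for the two-class $M|G|1$ queue. At other equilibria, preemption can add up to $n-1$ mean service times to the mean wait, and the construction for Theorem~\ref{thm:tight}(2) comes arbitrarily close to this.

\section{Conclusions}

In a preemptive priority queue with renewal arrivals, finite service variance and $n$ classes, weakly stable equilibria are within the tight factor $2n/(n+1)$ of the social optimum. The factor covers all equilibria when interarrival times are NWU or service times are NWUE. In general, the additive term $(n-1)/\mu$ is needed and is sufficient. We leave open the best constants for stationary arrivals that are not renewal, and for queues with several servers.

\end{document}
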